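# On the Excitation Needed to Learn a Hidden Markov State Level

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the states of a Markov chain are measured, least squares learns a state level if and only if that state is visited infinitely often. This paper finds the corresponding condition when the states are hidden in white Gaussian noise. One state, whose level is unknown and distinct from the others, is entered at time $k$ with a small probability $\varepsilon_k$. The other levels and all transition probabilities are known, and transitions into the other states have positive probability.

If $\sum\varepsilon_k^{\gamma}$ diverges, the level can be distinguished almost surely from any other. If the series converges, no scheme can even establish that the state exists. The exponent $\gamma\in(1,2]$ is determined by a Rényi divergence rate, and a logarithmic factor enters in one boundary case. Thus, infinitely many visits do not suffice at any signal-to-noise ratio. The best estimation rate is also found, up to logarithmic factors. For two states, a scalar on-line recursion tuned to any level satisfying the condition is consistent for all levels at least as far from the known one.

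**Index Terms**—Excitation condition, hidden Markov model, lower bounds, recursive estimation.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $X_k,\ y_k,\ \mathcal Y_k$ | State, observation, and filtration of the observations |
| $\mu$ | Unknown level of the rare state $N$ |
| $\varepsilon_k,\ a$ | Probabilities of entering and of remaining in state $N$ |
| $I_k,\ p_k$ | Indicator of $X_k=N$, and its one-step-ahead prediction |
| $P_\mu,\ P_\emptyset$ | Laws of the observations with and without state $N$ |
| $g_x$ | Gaussian density with mean $x$ and unit variance |
| $F,\ \Phi_n$ | Excitation function, and $\sum_{k\le n}F(\varepsilon_k)$ |
| $V_n$ | $\sum_{k\le n}p_k^2$ |
| HMM | Hidden Markov model |

## I. INTRODUCTION

Hidden Markov models (HMM's) describe signals that switch among finitely many levels and are observed in noise. Often one level is seldom occupied, as with a fault or an interference burst. We ask how often it must occur before it can be learned.

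Ford and Moore [1] answer this question for a measured state sequence. Their Lemma 4 shows that least squares is consistent for a level exactly when the number of visits diverges. They then obtain order-$N$ schemes for hidden states by substituting state estimates for states. The diagonal gains of these schemes come from the idempotent property $I_k^2=I_k$, which the estimates do not share. Whether the excitation condition survives the substitution is not determined in [1].

Two lines of earlier work are closest to this question. The first extends Kakutani's dichotomy [2] to a biased coin tossed at hidden renewal times. Harris and Keane [3] showed that the bias is detectable if the renewal probabilities are not square summable. Levin, Pemantle, and Peres [4] showed that otherwise, detectability can depend on the size of the bias. The second is the minimax theory of Abraham, Gassiat, and Naulet [5] for homogeneous two-state HMM's with finite output alphabets. Their worst-case sample size grows as the inverse square of the smallest transition probability, with the lower bound proved close to the independent case.

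The main contribution here is a necessary and sufficient excitation condition for one rare state of an $N$-state chain. The small entry probabilities may vary arbitrarily with time, and the remaining states are also hidden. The condition concerns all estimators, whatever their cost. It decides whether consistent estimation is possible on any countable set of candidate levels. On an interval of levels, our general estimator needs the series to grow faster than $\log\log n$. We also give upper and lower bounds on the error that agree up to logarithmic factors. These bounds include the homogeneous case studied in [1].

The exponent that appears is of a known type. For independent multipliers it is the tail exponent of Kesten [6] and Goldie [7], and it occurs in the random matrix products of Derrida and Hilhorst [8], [9]. What is established here is its role in the consistency and accuracy of level estimation.

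Section II gives the model and evaluates an excitation function. Section III relates this function to the state estimates. Section IV proves the consistency condition and the rate bounds. Section V presents an on-line scheme and examples, and Section VI concludes.

## II. PROBLEM FORMULATION

This section specifies the signal, defines a measure of excitation, and collects some properties of the filter.

### A. Signal Model

Let $X_k\in\{1,\dots,N\}$ be a Markov chain, with $N\ge2$ and $X_0=1$. State $N$ is called *rare*, and the others are called *common*. The transition probabilities from time $k-1$ to time $k$ are, for $i,j<N$,

$$A_k(i,N)=\varepsilon_k,\quad A_k(i,j)=(1-\varepsilon_k)b_{ij},\quad A_k(N,N)=a,\quad A_k(N,j)=(1-a)b_{Nj}.$$

Each row of $(b_{ij})$ sums to one. Throughout, we assume

$$b_{ij}\ge b>0,\qquad 0<a<1,\qquad 0\le\varepsilon_k\le(1-a)/4. \tag{2.1}$$

The observations are $y_k=\theta_{X_k}+w_k$, where the $w_k$ are i.i.d. standard Gaussian and independent of the chain. Only $\mu=\theta_N$ is unknown, and it lies in a compact interval $\mathcal M$. We call $\mu$ *admissible* if it differs from $\theta_1,\dots,\theta_{N-1}$.

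Write $P_\mu$ for the law of the observation sequence, and $P_\emptyset$ for its law when all $\varepsilon_k=0$. A superscript $n$ denotes restriction to $y_1,\dots,y_n$. Unsubscripted $P$ and $E$ refer to the joint law of states and observations at the true level.

Positive constants $c,C$ may change from line to line. They may depend on $N$, $a$, $(b_{ij})$, the levels, and $\mathcal M$, but **never on $n$ or on the sequence $\{\varepsilon_k\}$**.

### B. Excitation Function

Let $D(y_1,\dots,y_\ell)$ be the density of $P_\emptyset^\ell$. For $j\le k$, set

$$L_{j,k}=a^{k-j}\,\frac{g_\mu(y_j)\cdots g_\mu(y_{k-1})}{D(y_j,\dots,y_{k-1})},\qquad L_{j,j}=1,\qquad L_\ell=L_{1,\ell+1}.$$

Under $P_\emptyset$, the process $a^{-\ell}L_\ell$ is a martingale with mean one. If the law of the first state is replaced by any law on the common states with entries at least $b$, then $D$ changes by a factor in $[b,1/b]$.

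With $\psi(x)=\min(x,x^2)$, define

$$F(x)=\sum_{\ell\ge0}E_\emptyset\psi(xL_\ell),\qquad \Phi_n=\Phi_n(\mu)=\sum_{k\le n}F(\varepsilon_k). \tag{2.2}$$

Let $E_g$ denote expectation for i.i.d. observations of density $g_\mu$. A change of measure gives

$$F(x)=x\chi(x),\qquad \chi(x)=\sum_{\ell\ge0}a^\ell E_g\min(1,xL_\ell).$$

The function $\chi$ is concave and nondecreasing, with $\chi(0)=0$. For $x,x'\in[0,1]$,

$$x^2\le F(x)\le\frac{x}{1-a},\qquad x\chi(x')\le F(x)+F(x'). \tag{2.3}$$

For $s\ge1$, put $m_\ell(s)=E_\emptyset L_\ell^s$, which is finite. The comparison of initial laws above gives

$$b^{s-1}m_\ell(s)\le E_\emptyset[(L_{j+\ell}/L_j)^s\mid\mathcal Y_j]\le b^{1-s}m_\ell(s). \tag{2.4}$$

Thus $b^{1-s}m_\ell(s)$ is submultiplicative and $b^{s-1}m_\ell(s)$ is supermultiplicative. By Fekete's lemma, the limit $\Lambda(s)=\lim_\ell\ell^{-1}\log m_\ell(s)$ exists, and

$$|\log m_\ell(s)-\ell\Lambda(s)|\le(s-1)\log(1/b). \tag{2.5}$$

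Here $\Lambda(s)=s\log a+(s-1)d_s$, where $d_s$ is the order-$s$ Rényi divergence rate of the i.i.d. $g_\mu$ source from $P_\emptyset$. On $[1,2]$, $\Lambda$ is convex and continuous, and $\Lambda(1)=\log a<0$. If $\Lambda(2)\ge0$, it therefore has a unique zero $\alpha\in(1,2]$. Set $\gamma=\alpha$ in that case, and $\gamma=2$ otherwise.

**Lemma 1:** For $0<x\le1/4$, we have $c\varphi(x)\le F(x)\le C\varphi(x)$, where

$$\varphi(x)=\begin{cases}x^\gamma,&\Lambda(2)\ne0,\\ x^2\log(1/x),&\Lambda(2)=0.\end{cases}$$

*Proof:* If $\Lambda(2)<0$, then $x^2\le F(x)\le x^2\sum_\ell m_\ell(2)\le Cx^2$.

Otherwise, let $G(t)=\sum_\ell P_\emptyset(L_\ell\ge t)$, and let $\tau$ be the first $\ell$ with $L_\ell\ge t$. Condition $L_n^\alpha$ on the observations up to time $\tau\wedge n$. Then (2.4) and (2.5) give $c\le E_\emptyset L_{\tau\wedge n}^\alpha\le C$, uniformly in $t$ and $n$. Since $E_\emptyset[L_n^\alpha;\tau>n]\le t^{\alpha-1}a^n\to0$,

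$$c\le E_\emptyset[L_\tau^\alpha;\tau<\infty]\le C. \tag{2.6}$$

Markov's inequality, applied after time $\tau$, gives

$$G(t)\le\frac{E_\emptyset[L_\tau/t;\tau<\infty]}{1-a}\le C\min(t^{-1},t^{-\alpha}).$$

For $t>1$, (2.4) with $s=3$ now gives

$$E_\emptyset[L_\tau^3;\tau<\infty]\le C\sum_\ell E_\emptyset[L_\ell^3;L_\ell<t]\le C\int_0^tu^2G(u)\,du\le Ct^{3-\alpha}.$$

By (2.6) and Hölder's inequality, $c\le(Ct^{3-\alpha})^{\alpha/3}P_\emptyset(\tau<\infty)^{1-\alpha/3}$. Hence $G(t)\ge P_\emptyset(\tau<\infty)\ge ct^{-\alpha}$ for $t>1$.

Finally, $F(x)=\int_0^\infty\psi'(u)G(u/x)\,du$. The range $u\le x$ contributes at most $Cx^2$. The rest lies between constant multiples of $x^\alpha(1+\int_x^1u^{1-\alpha}du)$, which is of order $\varphi(x)$. ∎

*Remark:* For $N=2$, we have $\Lambda(s)=s\log a+s(s-1)(\mu-\theta_1)^2/2$, so

$$\gamma=\min\left\{2,\ 1+\frac{2\log(1/a)}{(\mu-\theta_1)^2}\right\}. \tag{2.7}$$

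### C. Conditional State Estimates

Let $q_k$ and $r_k$ be the laws of $X_k$ given $\mathcal Y_k$ and $\mathcal Y_{k-1}$, respectively, and let $p_k=r_k(N)$. Since $p_k=aq_{k-1}(N)+\varepsilon_k(1-q_{k-1}(N))$,

$$a\varepsilon_k\le p_k\le\max(a,1/4),\qquad q_{k-1}(N)\le p_k/a. \tag{2.8}$$

Let $R_{j,k}$ be the event that $X_j,\dots,X_k$ are all rare, and $O_{j,k}$ the event that they are all common. Put $\delta=b\min(1-a,3/4)$.

**Lemma 2:** For $1\le t\le k$, on the event $X_t\ne N$,

$$\delta q_{t-1}(i)\le P(X_{t-1}=i\mid X_t,\dots,X_k,\mathcal Y_{k-1})\le q_{t-1}(i)/\delta. \tag{2.9}$$

Moreover, for $1\le j\le k$ and some random $\kappa\in[b,1/b]$,

$$1-P(O_{j,k}\mid\mathcal Y_{k-1})\le\frac1{a\delta}\sum_{t=j}^kp_t, \tag{2.10}$$

$$\frac{P(R_{j,k}\mid\mathcal Y_{k-1})}{P(O_{j,k}\mid\mathcal Y_{k-1})}=\frac{\kappa\,p_jL_{j,k}}{(1-p_j)\prod_{t=j+1}^k(1-\varepsilon_t)}. \tag{2.11}$$

*Proof:* The probability in (2.9) is proportional to $q_{t-1}(i)A_t(i,X_t)$, and $A_t(i,X_t)\in[\delta,1]$.

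If $O_{j,k}$ fails, then either $X_k=N$, or $X_{t-1}=N\ne X_t$ for some $t\in(j,k]$. By (2.8) and (2.9), the latter event has conditional probability at most $p_t/(a\delta)$ for each $t$. This gives (2.10).

Equation (2.11) is Bayes' rule for $y_j,\dots,y_{k-1}$ given $\mathcal Y_{j-1}$. The factor $\kappa$ accounts for the law of $X_j$ on the common states. ∎

## III. EXCITATION OF THE STATE ESTIMATES

We first recall the case of measured states. We then show what becomes of its excitation when states are replaced by predictions.

### A. Measured States

Least squares estimates $\mu$ by $\sum I_ky_k/\sum I_k$. By [1, Lemma 4], whose proof does not use homogeneity, it is consistent exactly when $\sum I_k^2=\sum I_k=\infty$. In our model,

$$E[I_k\mid X_{k-1}]\ge a\varepsilon_k,\qquad \pi_k:=EI_k=Ep_k\le\sum_{j\le k}a^{k-j}\varepsilon_j. \tag{3.1}$$

By the conditional Borel–Cantelli lemma, the condition is therefore $\sum\varepsilon_k=\infty$.

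### B. Hidden States

The next two lemmas show that $V_n=\sum_{k\le n}p_k^2$ is of order $\Phi_n$.

**Lemma 3:** $EV_n\le C\Phi_n$, where $C$ depends only on $a$ and $b$.

*Proof:* Let $B_{j,k}=\{X_{j-1}\ne N\}\cap R_{j,k}$. The events $B_{i,k}$ with $i\le j$ partition $R_{j,k}$. Expanding the square of $p_k=\sum_{j\le k}P(B_{j,k}\mid\mathcal Y_{k-1})$ gives

$$Ep_k^2\le2\sum_{j\le k}E\big[1_{B_{j,k}}P(R_{j,k}\mid\mathcal Y_{k-1})\big].$$

By (2.8) and (2.11),

$$P(R_{j,k}\mid\mathcal Y_{k-1})\le C\min(1,p_jL_{j,k})+2\sum_{t=j+1}^k\varepsilon_t.$$

Indeed, either the last term exceeds one, or the product in (2.11) is at least $1/2$.

Now $P(B_{j,k}\mid\mathcal Y_{j-1})\le\varepsilon_ja^{k-j}$. Given $B_{j,k}$ and $\mathcal Y_{j-1}$, the observations $y_j,\dots,y_{k-1}$ are i.i.d. with density $g_\mu$. Summing over $k$ yields

$$EV_n\le C\sum_{j\le n}\varepsilon_jE\chi(p_j)+C\sum_{j<t\le n}a^{t-j}\varepsilon_j\varepsilon_t.$$

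The second sum is at most $C\sum_{j\le n}\varepsilon_j^2\le C\Phi_n$. For the first, concavity gives

$$\varepsilon_jE\chi(p_j)\le\varepsilon_j\chi(\pi_j)\le(\varepsilon_j+\pi_j)\chi(\varepsilon_j).$$

By (3.1) and (2.3), this is at most $F(\varepsilon_j)+\sum_{i\le j}a^{j-i}[F(\varepsilon_i)+F(\varepsilon_j)]$. Summing over $j$ completes the proof. ∎

For admissible $\mu$, let

$$Q(x)=\prod_{i<N}\frac{x-\theta_i}{\mu-\theta_i}.$$

Gaussian smoothing is a bijection on polynomials. Hence, for $\nu\in\mathcal M$, there are polynomials $h_\emptyset$ and $h_\nu$ such that

$$\int h_\emptyset g_x=Q(x),\qquad\int h_\nu g_x=Q(x)(x-\nu). \tag{3.2}$$

Their coefficients are bounded uniformly in $\nu$.

**Lemma 4:** For admissible $\mu$, we have $P(V_n<c\Phi_n)\le C/\Phi_n$. If $\Phi_\infty=\infty$, then almost surely $V_n\ge c\Phi_n$ for all large $n$.

*Proof:* If a visit to state $N$ starts at time $j$ and ends at time $m$, put

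$$\xi_j=\min\Big(1,\ \varepsilon_j\sum_{k=j}^mL_{j,k}\Big).$$

If no visit starts at time $j$, put $\xi_j=0$.

First we bound the predictions during a visit. Either $\sum_{k=j}^mp_k\ge a\delta/2$, or (2.10) gives $P(O_{j,k}\mid\mathcal Y_{k-1})\ge1/2$ for all $k\in[j,m]$. In the latter case, (2.8) and (2.11) give $p_k\ge(ab/2)\varepsilon_jL_{j,k}$. In both cases, $\sum_{k=j}^mp_k\ge c\xi_j$. At most one visit is unfinished at time $n$, so

$$\sum_{k\le n}p_kI_k\ge c\Big(\sum_{j\le n}\xi_j-1\Big). \tag{3.3}$$

Next we estimate the mean of $\xi_j$. Take i.i.d. observations of density $g_\mu$, and an independent $\tau$ with $P(\tau\ge\ell)=a^\ell$. Let $\xi=\min(1,x\sum_{\ell\le\tau}L_\ell)$, and let $T$ be the first $\ell$ with $x(L_0+\dots+L_\ell)\ge1$. Then

$$\xi\le\sum_{\ell\le\tau}\min(1,xL_\ell)\le\xi+(\tau-T+1)^+.$$

The middle expression has mean $\chi(x)$. The last term has mean $P(\tau\ge T)/(1-a)\le E\xi/(1-a)$. Therefore $(1-a)\chi(x)/2\le E\xi\le\chi(x)$.

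Let $\mathcal G_j$ record the states and observations up to time $j$, and through the end of any visit in progress at that time. Then $\xi_j$ is $\mathcal G_j$-measurable, and

$$E[\xi_j\mid\mathcal G_{j-1}]=(1-I_{j-1})\bar\xi_j,$$

where $\bar\xi_j$ is deterministic and $(1-a)F(\varepsilon_j)/2\le\bar\xi_j\le F(\varepsilon_j)\le1/4$.

The martingale $\sum_{j\le n}[\xi_j-(1-I_{j-1})\bar\xi_j]$ has variance at most $\Phi_n$. The sum $\sum_{j\le n}(1-I_{j-1})\bar\xi_j$ has mean at least $c\Phi_n$, since $\pi_j\le1/4$. Its variance is at most $C\Phi_n$, since $|\mathrm{Cov}(I_i,I_j)|\le\max(a,1/4)^{|i-j|}$. Chebyshev's inequality gives

$$P\Big(\sum_{j\le n}\xi_j<c\Phi_n\Big)\le C/\Phi_n. \tag{3.4}$$

It remains to pass from $p_kI_k$ to $p_k^2$. By (3.2), $\sum p_k(h_\emptyset(y_k)-I_k)$ is a martingale for the joint filtration of states and observations. Likewise, $\sum p_k(h_\emptyset(y_k)-p_k)$ is a martingale for $\mathcal Y_k$. At time $n$, each has second moment at most $CEV_n$. Subtracting and using Lemma 3,

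$$E\Big(V_n-\sum_{k\le n}p_kI_k\Big)^2\le C\Phi_n.$$

Together with (3.3) and (3.4), this proves the first claim.

For the second, apply the Borel–Cantelli lemma at the first times that $\Phi_n$ reaches $2^r$, $r=1,2,\dots$, and use the monotonicity of $V_n$. The same argument applies to $\sum_{j\le n}\xi_j$. ∎

*Remark:* The diagonal gains of [1] accumulate state estimates in place of their outer products. For the predictions of the rare state, this replaces $\sum p_k^2$, of order $\sum\varphi(\varepsilon_k)$, by $\sum p_k$, whose mean is of order $\sum\varepsilon_k$. The next section shows that the smaller quantity is the one that limits estimation.

## IV. CONSISTENCY AND CONVERGENCE RATES

We now convert the excitation bounds into statements about all estimators, first for consistency and then for rates.

### A. The Excitation Condition

For $\nu\in\mathcal M\cup\{\emptyset\}$, let $f_k^\nu$ be the density of $y_k$ given $\mathcal Y_{k-1}$ under $P_\nu$. Let $\lambda_n(\nu)=\prod_{k\le n}f_k^\nu(y_k)$. Put $\Delta_\nu=|\mu-\nu|$ for $\nu\in\mathcal M$, and $\Delta_\emptyset=1$.

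**Lemma 5:** The Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P_\mu^n\|P_\emptyset^n)\le C\Phi_n. \tag{4.1}$$

If $\mu$ is admissible, then for some $c>0$ independent of $\nu$, the process

$$Z_n(\nu)=\sqrt{\lambda_n(\nu)/\lambda_n(\mu)}\;\exp(c\Delta_\nu^2V_n) \tag{4.2}$$

is a supermartingale under $P_\mu$.

*Proof:* Fix $k$, and let $r^{(j)}$ be the law of $X_k$ given $\mathcal Y_{k-1}$ and $O_{j,k}$. Then $r^{(1)}$ is the state predictor of the model $P_\emptyset$, and $\|r_k-r^{(k)}\|_1=2p_k$.

For $j<k$, the law $r^{(j+1)}$ is a mixture of $r^{(j)}$ and the law $r'$ of $X_k$ given $\mathcal Y_{k-1}$, $O_{j+1,k}$, and $X_j=N$. By (2.8) and (2.9), the weight of $r'$ is at most $Cp_{j+1}$.

Given $\mathcal Y_{k-1}$ and $O_{j+1,k}$, the states $X_{j+1},\dots,X_k$ form a Markov chain. For suitable positive weights $\beta_t$, its transition probabilities are

$$\frac{b_{im}\beta_t(m)}{\sum_{l}b_{il}\beta_t(l)}\ge b\,\frac{\beta_t(m)}{\sum_l\beta_t(l)}.$$

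Each step therefore contracts total variation by the factor $1-b$, and $\|r^{(j)}-r'\|_1\le2(1-b)^{k-j-1}$. Telescoping gives

$$\|r_k-r^{(1)}\|_1\le C\sum_{t\le k}(1-b)^{k-t}p_t.$$

Since $f_k^\emptyset\ge bg_{\theta_1}$ and $\int g_x^2/g_{\theta_1}<\infty$,

$$\mathrm{KL}(f_k^\mu\|f_k^\emptyset)\le\int\frac{(f_k^\mu-f_k^\emptyset)^2}{f_k^\emptyset}\le C\|r_k-r^{(1)}\|_1^2.$$

The sum over $k\le n$ is at most $CV_n$. The chain rule and Lemma 3 give (4.1).

By (3.2), $\int h_\nu f_k^\nu=0$ and $|\int h_\nu f_k^\mu|=p_k\Delta_\nu$. The Cauchy–Schwarz inequality gives

$$p_k^2\Delta_\nu^2\le2\int h_\nu^2(f_k^\mu+f_k^\nu)\cdot\int\Big(\sqrt{f_k^\mu}-\sqrt{f_k^\nu}\Big)^2.$$

The first integral is bounded. Hence $\int\sqrt{f_k^\mu f_k^\nu}\le\exp(-cp_k^2\Delta_\nu^2)$, which is the supermartingale property. ∎

**Theorem 1:** Assume (2.1), and let $\mu$ be admissible.

1) If $\Phi_\infty(\mu)<\infty$, then $\sum p_k^2<\infty$ almost surely, and $P_\mu$ and $P_\emptyset$ are mutually absolutely continuous.

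2) If $\Phi_\infty(\mu)=\infty$, then $\sum p_k^2=\infty$ almost surely, and $P_\mu$ is singular to $P_\emptyset$ and to every $P_\nu$ with $\nu\ne\mu$.

3) Let $\Gamma$ be a countable set of admissible levels. An estimator consistent at every point of $\Gamma$ exists if and only if at most one point of $\Gamma$ has $\Phi_\infty<\infty$. It can then be chosen strongly consistent.

By Lemma 1, $\Phi_\infty(\mu)=\infty$ if and only if $\sum\varphi(\varepsilon_k)=\infty$.

*Proof:* In case 1), Lemma 3 gives $V_\infty<\infty$. By (4.1), the likelihood ratios $dP_\mu^n/dP_\emptyset^n$ are uniformly integrable, so $P_\mu\ll P_\emptyset$.

For the converse, let $P^{(m)}$ be the observation law with $\varepsilon_1,\dots,\varepsilon_m$ replaced by zero. Conditioning on $O_{1,m}$ gives $P_\mu\ge(3/4)^mP^{(m)}$. By (4.1),

$$\mathrm{KL}(P^{(m)}\|P_\emptyset)\le C\sum_{k>m}F(\varepsilon_k)\to0.$$

A $P_\mu$-null set is null for every $P^{(m)}$. By Pinsker's inequality, it is then null for $P_\emptyset$.

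In case 2), Lemma 4 gives $V_\infty=\infty$. The nonnegative supermartingale (4.2) is almost surely bounded. Thus $\lambda_n(\nu)/\lambda_n(\mu)\to0$ almost surely under $P_\mu$, which is singularity.

For 3), two points with $\Phi_\infty<\infty$ have equivalent laws. No estimator can converge in probability to different limits under them. If there is at most one such point, the laws are pairwise singular. Since $\Gamma$ is countable, the level is then almost surely a function of the observation sequence. For any positive prior on $\Gamma$, martingale convergence shows that the posterior mode eventually equals the true level. ∎

*Remarks:*

1) General theory [10] expresses singularity through a random series of conditional Hellinger distances. Theorem 1 replaces that series by a deterministic one.

2) The negative conclusions remain valid when further parameters are unknown.

### B. Convergence Rates

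Let $J_n(\nu)$ be the Fisher information about the rare level in $y_1,\dots,y_n$, evaluated at $\nu$.

**Lemma 6:** For every $m\ge3$ and every $\nu\in\mathcal M$ with $|\nu-\mu|\le(\log m)^{-2}$,

$$J_n(\nu)\le C(\log m)^5\big(\Phi_n(\mu)+n/m\big). \tag{4.3}$$

For admissible $\mu$, also $J_n(\mu)\ge cEV_n$.

*Proof:* We first take $\nu$ as the true level and prove (4.3) with $\Phi_n(\nu)$ on the right. All constants in this step are uniform over $\mathcal M$.

Let $\partial$ denote differentiation in $\nu$ with the data fixed. Then $\partial f_k^\nu=\sum_i\partial r_k(i)g_{\theta_i}+p_k\partial g_\nu$, and $f_k^\nu\ge\delta g_{\theta_1}$. Hence

$$J_n(\nu)=\sum_{k\le n}E\int\frac{(\partial f_k^\nu)^2}{f_k^\nu}\le C\sum_{k\le n}E\big(p_k^2+\|\partial r_k\|_1^2\big). \tag{4.4}$$

Differentiating Bayes' rule gives

$$\|\partial r_k\|_1\le\sum_{t<k}|y_t-\nu|\,v_{t,k},\qquad v_{t,k}=\sum_i\big|\mathrm{Cov}(1_{\{X_k=i\}},I_t\mid\mathcal Y_{k-1})\big|. \tag{4.5}$$

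We claim that, for some $\rho<1$,

$$v_{t,k}\le C\sum_{u=t}^kp_u,\qquad v_{t,k}\le1,\qquad Ev_{t,k}\le C\rho^{k-t}. \tag{4.6}$$

The first bound follows from $v_{t,k}\le2P(X_t=N\mid\mathcal Y_{k-1})$ and (2.10).

For the other two, let $X'$ be a conditionally independent copy of the path $X$, given $\mathcal Y_{k-1}$. The covariance in (4.5) is $E[1_{\{X_k=i\}}(I_t-I_t')\mid\mathcal Y_{k-1}]$. If the paths meet during $[t,k]$, exchange their portions before the last meeting time. This preserves their conditional law, fixes $X_k$, and reverses the sign of $I_t-I_t'$. Thus $v_{t,k}$ is at most the conditional probability of no meeting.

Put $\ell=k-t$. Unconditionally, each path has the law of the original chain. Since $E[I_u\mid X_{u-1}]\le aI_{u-1}+(1-a)/4$,

$$(1-a)\sum_{u=t+1}^kI_u\le1+(1-a)\ell/4+M_\ell,$$

where $M$ is a martingale with increments bounded by one. By Azuma's inequality, except with probability $Ce^{-c\ell}$, each path is rare at no more than $\ell/3$ of these times. Both paths are then common at $\ell/3$ or more of them.

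Now run the paths backward, given $\mathcal Y_{k-1}$. Whenever both are common at time $u$, (2.9) shows that they meet at time $u-1$ with probability at least $\delta^2\sum_iq_{u-1}(i)^2\ge\delta^2/N$. The probability of no meeting is therefore at most $Ce^{-c\ell}+(1-\delta^2/N)^{\ell/3}$. This proves (4.6).

Split the sum in (4.5) at lag $\ell_0=\lceil K\log m\rceil$, with $K$ a large constant. By (4.6) and the Minkowski and Hölder inequalities, the lags beyond $\ell_0$ contribute an $L^2$ norm of at most $C\sum_{\ell>\ell_0}\rho^{\ell/4}\le C/m$.

The other lags contribute at most $C\ell_0W_kU_k$. Here $W_k$ is the largest $|y_t-\nu|$ at those lags, and $U_k=\sum_{u=\max(1,k-\ell_0)}^kp_u\le\ell_0+1$. Gaussian tails give

$$E[W_k^2U_k^2]\le K(\log m)EU_k^2+C/m.$$

Also $\sum_{k\le n}U_k^2\le(\ell_0+1)^2V_n$. Substitution in (4.4), with Lemma 3, gives

$$J_n(\nu)\le C(\log m)^5(\Phi_n(\nu)+n/m).$$

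Next, compare (2.2) at the levels $\nu$ and $\mu$, indicated by superscripts. Suppose that $\ell\le\ell_0$ and that $|y_t-\nu|^2\le K\log m$ for all $t\le\ell$. Then $L_\ell^\nu\le CL_\ell^\mu$, so $\psi(xL_\ell^\nu)\le C\psi(xL_\ell^\mu)$. In all other cases, use $\psi(xL_\ell^\nu)\le xL_\ell^\nu$. After a change of measure, these cases contribute at most

$$x\sum_\ell a^\ell\big(1_{\{\ell>\ell_0\}}+2\ell m^{-K/2}\big)\le C/m.$$

Hence $\Phi_n(\nu)\le C(\Phi_n(\mu)+n/m)$, and (4.3) follows.

Finally, (3.2) gives $\int h_\mu f_k^\nu=p_k^\nu Q(\nu)(\nu-\mu)$, whose derivative at $\nu=\mu$ is $p_k$. By the Cauchy–Schwarz inequality, $p_k^2\le C\int(\partial f_k^\mu)^2/f_k^\mu$. This proves the last claim. ∎

For the upper bound on the error, we use the minimum complexity method of Barron and Cover [11]. Give each dyadic rational $\nu\in\mathcal M$ with reduced denominator $2^r$ a weight $\omega(\nu)$ proportional to $4^{-r}$, with total weight one. Let $\hat\mu_n$ maximize $\omega(\nu)\sqrt{\lambda_n(\nu)}$. The maximum is attained because $\lambda_n$ is bounded.

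**Theorem 2:** Assume (2.1), and let $\mu$ be an admissible interior point of $\mathcal M$. Put $T_n=(1+\Phi_n)(\log n)^5$. The following hold for $n\ge n_0$, where $n_0$ does not depend on $\{\varepsilon_k\}$.

1) For every estimator $\tilde\mu_n$ based on $y_1,\dots,y_n$, one of the two levels $\nu\in\{\mu,\ \mu+2cT_n^{-1/2}\}$ satisfies

$$P_\nu\big(|\tilde\mu_n-\nu|\ge cT_n^{-1/2}\big)\ge1/4.$$

2) With probability at least $1-C\Phi_n^{-1/2}$,

$$(\hat\mu_n-\mu)^2\le C\,\frac{\log T_n}{\Phi_n}. \tag{4.7}$$

If $\Phi_\infty=\infty$, then almost surely (4.7) holds for all large $n$. In particular, $\hat\mu_n$ is strongly consistent at every such $\mu$ for which $\Phi_n/\log\log n\to\infty$.

*Proof:* Total variation distance is at most half the integral of $\sqrt{J_n}$ between the two levels. Lemma 6 with $m=n$ therefore gives

$$\mathrm{TV}(P_\mu^n,P_\nu^n)\le C|\nu-\mu|\sqrt{T_n}\qquad\text{for }|\nu-\mu|\le(\log n)^{-2}. \tag{4.8}$$

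For small $c$, the two laws in 1) are at distance at most $1/2$. Their two error probabilities then sum to at least $1/2$, which proves 1).

For 2), consider the block of times with $2^r\le T_n<2^{r+1}$, and let $n'$ be its last member. Choose a dyadic $\nu_r\in\mathcal M$ with $|\nu_r-\mu|\le2^{-r}$ and $\omega(\nu_r)\ge c4^{-r}$.

Let $H$ be the event that $\lambda_k(\nu_r)\le\lambda_k(\mu)/2$ for some $k\le n'$. Stopping at the first such $k$ gives $P_{\nu_r}(H)\le P_\mu(H)/2$. By (4.8) at time $n'$, it follows that $P_\mu(H)\le C2^{-r/2}$.

The supermartingale $\sum_\nu\omega(\nu)Z_n(\nu)$ starts at one. It therefore ever exceeds $2^r$ with probability at most $2^{-r}$. Outside these two events, throughout the block,

$$2^{-1/2}\omega(\nu_r)\exp\{c(\hat\mu_n-\mu)^2V_n\}\le\omega(\hat\mu_n)Z_n(\hat\mu_n)\le2^r.$$

Thus $(\hat\mu_n-\mu)^2V_n\le C\log T_n$, and Lemma 4 gives (4.7). The exceptional probabilities are summable in $r$, which gives the almost sure statement. ∎

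## V. AN ON-LINE SCHEME AND EXAMPLES

The estimator of Theorem 2 is off-line. We now show that for two states, a recursion with constant effort per sample is consistent right up to the threshold. We then evaluate the bounds in some examples.

### A. On-Line Scheme

Let $N=2$ and $\theta_1=0$, and choose a design level $\mu_0>0$. Starting from $z_1^\pm=\varepsilon_1$, compute

$$z_{k+1}^\pm=\max\{\varepsilon_{k+1},\ \min(1,z_k^\pm\eta_k^\pm)\},\qquad\eta_k^\pm=a\exp(\pm\mu_0y_k-\mu_0^2/2). \tag{5.1}$$

In logarithmic form, this is Page's cumulative sum [12] with two barriers. We use $z_k=z_k^++z_k^-$ as an instrumental variable:

$$\bar\mu_n=\frac{\sum_{k\le n}z_k(y_k^2-1)}{\sum_{k\le n}z_ky_k}. \tag{5.2}$$

Set $\bar\mu_n=0$ if the denominator vanishes.

**Theorem 3:** Assume (2.1), with $N=2$ and $\theta_1=0$. If $\Phi_\infty(\mu_0)=\infty$, then $\bar\mu_n\to\mu$ almost surely for every real $\mu$ with $|\mu|\ge\mu_0$.

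*Proof:* By symmetry, take $\mu\ge\mu_0$. In this proof, $F$, $\Phi_n$, and $\xi_j$ refer to the level $\mu_0$, with the same states and noise. Put $\Omega_n=\sum_{k\le n}z_kI_k$.

During a visit starting at time $j$, either $z_k^+$ reaches one, or $z_k^+\ge\varepsilon_j\eta_j^+\cdots\eta_{k-1}^+$ throughout. Since $y_t\ge\mu_0+w_t$ during the visit, $\Omega_n\ge\sum_{j\le n}\xi_j-1$. By the proof of Lemma 4, almost surely $\Omega_n\ge c\Phi_n$ for all large $n$.

Let $\mathcal H_k$ be generated by $X_1,\dots,X_k$ and $\mathcal Y_{k-1}$. From (5.1),

$$F(z_{k+1}^\pm)\le F(\varepsilon_{k+1})+F(z_k^\pm\eta_k^\pm).$$

If $I_k=0$, then by (2.2) the last term has conditional mean $F(z_k^\pm)-(z_k^\pm)^2$. If $I_k=1$, its conditional mean is at most $Cz_k^\pm$, because $F(x)\le x/(1-a)$ for all $x\ge0$. Hence $u_k=F(z_k^+)+F(z_k^-)$ satisfies

$$E[u_{k+1}\mid\mathcal H_k]\le u_k-z_k^2/2+S_k-S_{k-1},\qquad S_k=1+2\Phi_{k+1}+C\Omega_k.$$

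The sequence $S_k$ is nondecreasing and $\mathcal H_k$-measurable, and $\sum(S_k-S_{k-1})/S_k^2\le1$. Divide the inequality by $S_k^2$, use $u_k/S_k^2\le u_k/S_{k-1}^2$, and sum the expectations. This gives

$$E\sum_kz_k^2/S_k^2<\infty.$$

Let $e_k$ be either $y_k-\mu I_k$ or $y_k^2-1-\mu^2I_k$. Given $\mathcal H_k$, it has mean zero and bounded variance. The martingale $\sum z_ke_k/S_k$ therefore converges. By Kronecker's lemma, $\sum_{k\le n}z_ke_k=o(S_n)=o(\Omega_n)$ almost surely. The ratio (5.2) is thus $(\mu^2+o(1))/(\mu+o(1))$. ∎

### B. Examples

*1) Infinitely Many Visits Are Not Enough:* Take any $N\ge2$ and $\varepsilon_k=\varepsilon_1/k$, with $\varepsilon_1>0$. The rare state is visited infinitely often, so least squares with measured states is consistent. However, $\gamma>1$, so $\Phi_\infty<\infty$ for every level. With hidden states, no estimator is consistent at two admissible levels, however far they lie from each other and from the common levels.

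*2) An Exact Threshold:* Take $N=2$, $\theta_1=0$, and $\varepsilon_k=\varepsilon_1k^{-\beta}$, with $\varepsilon_1>0$ and $1/2<\beta<1$. By (2.7), $\Phi_\infty(\mu)=\infty$ exactly when

$$|\mu|\ge\mu_c=\sqrt{\frac{2\beta\log(1/a)}{1-\beta}}.$$

All nonzero levels below this threshold give equivalent observation laws. The scheme (5.1), (5.2) with $\mu_0=\mu_c$ is consistent at and above it.

For $|\mu|>\mu_c$, Theorem 2 shows that the best error is $n^{-(1-\beta\gamma)/2}$, up to logarithmic factors. With measured states, it is $n^{-(1-\beta)/2}$. For $a=1/2$ and $\beta=2/3$, the threshold is about $1.67$ noise standard deviations. At $\mu=2$, the two rates are about $n^{-0.05}$ and $n^{-0.17}$.

*3) Homogeneous Chains:* Take any $N\ge2$, a constant $\varepsilon_k=\varepsilon>0$, and an admissible $\mu$. Lemmas 1, 4, and 6, the last with $m=\varepsilon^{-2}$, give

$$c\,\varphi(\varepsilon)\le\frac{J_n(\mu)}n\le C\varphi(\varepsilon)\log^5(1/\varepsilon)\qquad\text{for all }n\ge C/\varphi(\varepsilon).$$

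With measured states, the information per sample is of order $\varepsilon$. Hiding the states therefore raises the Cramér–Rao bound by the factor $\varepsilon^{-(\gamma-1)}$, up to powers of $\log(1/\varepsilon)$. For two states, this factor reaches its largest order, $1/\varepsilon$, when $a\le\exp\{-(\mu-\theta_1)^2/2\}$, that is, for a rare state of low inertia.

## VI. CONCLUSIONS

For one rare state in the model of Section II, the excitation condition $\sum\varepsilon_k=\infty$ for measured states becomes $\sum\varphi(\varepsilon_k)=\infty$ when the states are hidden. Equivalently, the squares of the predicted state probabilities must have a divergent sum. The partial sums determine the best estimation error up to logarithmic factors, so the loss cannot be removed by any refinement of the schemes in [1].

The condition is exact for distinguishing levels and for estimation on countable sets. For two states, it is attained on-line. For general $N$ and an interval of levels, we have proved consistency only when the series grows faster than $\log\log n$. Removing this restriction, and finding an on-line scheme for that case, remain open.
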